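# LOWER BOUNDS FOR SINGULAR VALUE OPTIMIZATION ALGORITHMS WHICH DIFFERENTIATE ONLY THE LEADING CLUSTER

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm of Polak and Wardi handles a bound on the largest singular value by differentiating all the squared singular values above the first gap wider than a threshold δ. We determine how fast any algorithm using this information can be. The matrices considered are affine in the design parameter and contractive on the unit ball, all queries lie in that ball, and dimensions are unrestricted. The optimal number of queries for accuracy ε is of order $\min\{\varepsilon^{-2},(\delta\varepsilon)^{-1/2}\}$, within a factor $\log(2+\varepsilon/\delta)$, even for randomized algorithms. With second order data for the same cluster it is $\min\{\varepsilon^{-2},\delta^{-2/3}\}$, up to logarithms, and derivatives of higher order do not improve this. The usual worst case example is of no use here, because an algorithm can steer known singular values into the gaps and so lengthen the cluster. We construct an example in which eigenvalue repulsion at every dyadic scale prevents this.

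## 1. Introduction

Robustness and sensitivity specifications for multivariable control systems lead to bounds on singular values, and singular values lose differentiability where they meet. Polak and Wardi [P.1] dealt with this by scanning the squared singular values from the top until a gap wider than a threshold δ appears. They computed a descent direction from the derivatives of the matrix, compressed to the cluster above that gap. They expected this use of structure to give a considerable advantage over general purpose nondifferentiable methods. Our subject is the largest advantage that it can give.

Algorithms based on leading eigenspaces have been studied extensively, see e.g. [C.3, O.2, O.1, A.2, H.1, K.1, D.2]. For convex problems of unrestricted dimension, order $\varepsilon^{-2}$ subgradients are necessary and sufficient for accuracy ε [N.1]. Smoothing gives order $\sqrt{\log m}/\varepsilon$ for $m\times m$ matrices, but it uses eigenvalues to a depth which depends on ε [N.4, A.2]. The closest lower bounds known to us are the bound $\varepsilon^{-1}$ for residuals of linear equations [N.2], and the bound $r^{-2/3}$ of Carmon et al. [C.1] for an oracle which reveals the function on a ball of radius $r$. Neither covers the information used in [P.1]. A cluster defined by gaps may reach arbitrarily deep into the spectrum, and hence may reveal singular values which have no influence on the cost near the query point.

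We consider affine matrix functions which are contractive on the unit ball, and we count queries made in that ball. Up to logarithmic factors, we show that the optimal dimension-independent counts are as follows.

| Data supplied for the cluster | Number of queries |
|---|---|
| compressed first derivatives, as in [P.1] | $\min\{\varepsilon^{-2},(\delta\varepsilon)^{-1/2}\}$ |
| second order data | $\min\{\varepsilon^{-2},\delta^{-2/3}\}$ |
| derivatives of all orders | $\min\{\varepsilon^{-2},\delta^{-2/3}\}$ |

Thus the cluster begins to be worth more than one subgradient when δ passes $\varepsilon^3$. For $\delta=\varepsilon^2$ the first two rows read $\varepsilon^{-3/2}$ and $\varepsilon^{-4/3}$. The last two rows agree, in contrast with general smooth convex minimization, where the exponent depends on the order of the derivatives [A.1].

The main contribution is the example of Section 3, which gives the lower bounds when δ is much smaller than ε. Section 4 shows that these bounds are nearly attained.

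## 2. The problem and the available information

Let $B$ be the closed Euclidean unit ball in $\mathbb R^n$ and let Ω be a compact set of frequencies.

**Assumption 2.1:** $G(x,\omega)=G_0(\omega)+\sum_{j=1}^n x^jG_j(\omega)$, where the $G_j$ are continuous $m\times m$ complex matrix functions, and $\|G(x,\omega)\|\le1$ on $B\times\Omega$. □

Let $y^1\ge\dots\ge y^m$ be the eigenvalues of $Q=G^*G$. We consider the problem

$$P:\quad \hat\psi=\min_{x\in B}\psi(x),\qquad \psi(x)=\max_{\omega\in\Omega}y^1(x,\omega).\tag{2.1}$$

This is the task of satisfying an upper singular value inequality, in its convex case. We denote a minimizer by $\hat x$. Lower bounds for $P$ hold for any larger class of problems as well.

Dropping ω, write $\dot G(h)=\sum_j h^jG_j$. Since $2\dot G(h)=G(h)-G(-h)$, we have $\|\dot G(h)\|\le\|h\|$. Hence ψ is convex, with values in $[0,1]$ and Lipschitz constant 2 on $B$. For $x\in B$,

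$$Q(x+h)=Q(x)+H+H_2,\qquad \|H\|\le2\|h\|,\qquad 0\preceq H_2\preceq\|h\|^2I,\tag{2.2}$$

where $H=G(x)^*\dot G(h)+\dot G(h)^*G(x)$ and $H_2=\dot G(h)^*\dot G(h)$.

Fix $\delta>0$. Following [P.1], and setting $y^{m+1}=-\infty$, define

$$\kappa(x,\omega)=\min\{k\ge1\mid y^k(x,\omega)-y^{k+1}(x,\omega)>\delta\}.\tag{2.3}$$

We call $y^1,\dots,y^\kappa$ the *cluster* and denote its spectral projector by Π. Let $R$ be the inverse of $y^1I-Q$ on $\ker\Pi$, extended by zero on the range of Π. Then $0\preceq R\preceq\delta^{-1}I$. A frequency is *active* at $x$ if $y^1(x,\omega)\ge\psi(x)-\delta$.

A query at $x\in B$ returns all the matrices $G(x,\omega)$, so that their full singular value decompositions are available. For each active frequency it also returns data of one of the following orders.

* *Order 1:* the linear map $h\mapsto\Pi H\Pi$.
* *Order 2:* in addition, the quadratic map $h\mapsto W(h)=\Pi(H_2+HRH)\Pi$.
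* *Order ∞:* in addition, the germs at $x$ of $\Pi(\cdot)$ and $Q(\cdot)\Pi(\cdot)$, with κ held at its value at $x$.

The data of order 1 determine, for every threshold not exceeding δ, the sets from which [P.1] computes its directions for the upper constraint. At threshold δ this set is

$$\nabla^\delta(x,\omega)=\operatorname{co}\Big\{\Big(a^*\frac{\partial Q}{\partial x^j}a\Big)_{j=1}^n\ \Big|\ \Pi a=a,\ \|a\|=1\Big\}.\tag{2.4}$$

An algorithm knows $n,m,\Omega,\delta,\varepsilon$. It chooses each query as a measurable function of the earlier replies and a random seed, and computation between queries is free. For $p\in\{1,2,\infty\}$, let $N_p(\delta,\varepsilon)$ be the least $N\ge1$ for which some algorithm using data of order $p$ has the following property: on every problem satisfying Assumption 2.1, with probability at least 2/3, one of its first $N$ queries satisfies $\psi(x)\le\hat\psi+\varepsilon$. Clearly $N_\infty\le N_2\le N_1$.

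## 3. A worst case example

We first explain the difficulty. Bounds such as that of [C.1] use Nemirovski's function $\max_{i\le S}(z^i-i)$ [N.3], where $z$ is an unknown rotation of $x$, scaled to a ball of radius of order $S^{3/2}$. This is the largest eigenvalue of $\operatorname{diag}(z^i-i)$. The unit spacing is meant to expose one coordinate direction per query.

Suppose that the threshold for this matrix is $1/q$. An algorithm which knows $t$ directions can place $t$ eigenvalues where it pleases. By putting $q-1$ of them into each successive gap between unknown eigenvalues, it draws more than $t/q$ new ones into the cluster. It therefore learns everything in $O(q\log S)$ queries.

We need an example in which eigenvalues already discovered cannot be gathered in this way. We build it from $S$ stages, each of which costs $K$ queries.

### A single stage

Let $K,m_0\ge1$ be integers and let $0<\alpha\le1$. Let $Z=(\mathbb R^{m_0})^K$, with elements $z=(z^1,\dots,z^K)$, and let $b_l\in Z$ be the first coordinate vector of the $l$-th factor. Define

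$$w(z)=(z^1-z^2,\dots,z^{K-1}-z^K),\qquad d(z)=\frac{\alpha\langle b_1,z\rangle}{\sqrt K},\qquad \nu(z)=\sqrt{1+\|w(z)\|^2},$$

$$M(z)=d(z)I+\begin{pmatrix}1&w(z)^T\\ w(z)&-I\end{pmatrix}.\tag{3.1}$$

For $K=1$, $w$ is empty and $M=d+1$.

Write $\|w(z)\|^2=\langle z,\Lambda z\rangle$. Then Λ consists of $m_0$ copies of the Laplacian of a path, the tridiagonal form familiar from lower bounds for quadratic problems. It has $K$ eigenspaces, each of dimension $m_0$, and $\Lambda b_l\in\operatorname{span}\{b_j\mid |j-l|\le1\}$.

The largest eigenvalue of $M(z)$ is $g(z)=d(z)+\nu(z)$. It is simple, and every other eigenvalue is $d-\nu$ or $d-1$. Its unit eigenvector $u(z)$ is proportional to $(1+\nu,w)$, so the first entry of $u(z)$ is at least $1/\sqrt2$. Furthermore,

$$\nabla g(z)=\frac{\alpha b_1}{\sqrt K}+\frac{\Lambda z}{\nu(z)},\qquad \|w(z)\|\le2\|z\|,\qquad \|M(z)\|\le1+3\|z\|.\tag{3.2}$$

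By telescoping and the Cauchy–Schwarz inequality,

$$|d(z)|\le\alpha\|w(z)\|+|\langle b_K,z\rangle|.\tag{3.3}$$

### Coupling the stages

Let $S=2^L$ with $L\ge1$, let $\eta=1/(2L)$, and take $\alpha=1$. Write $\mathbb R^n=Z_1\oplus\dots\oplus Z_S\oplus Z'$, where the $Z_i$ are copies of $Z$ and $Z'$ is unused. For $z\in\mathbb R^n$ with components $z_i\in Z_i$, write $g_i=g(z_i)$, and similarly $d_i$ and $\nu_i$. Define affine functions of a real variable by

$$\ell_0(g)=g,\qquad \ell_k(g)=\ell_{k-1}(g)-\eta\,(g+6\cdot2^k),\qquad k=1,\dots,L.\tag{3.4}$$

Thus $\ell_k(g)=(1-k\eta)g-\beta_k$, with slope in $[1/2,1]$ and $0\le\beta_k\le6S$.

For each $k=0,\dots,L$, divide $\{1,\dots,S\}$ into consecutive intervals $J$ of length $2^k$, said to be of *level* $k$. Define

$$A_J(z)=\bigoplus_{i\in J}\big(\ell_k(M(z_i))-iI\big)+\eta\,e_Je_J^T,\qquad A(z)=\bigoplus_J A_J(z).\tag{3.5}$$

Here $e_J=0$ for $k=0$. For $k\ge1$, $e_J$ is the sum of the first coordinate vectors of the $2^k$ summands. The last direct sum runs over the intervals of all levels. The matrix $A(z)$ is real, symmetric and affine in $z$.

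Each stage appears once at every level. The further $g_i$ has been reduced, the higher the level of its dominant copy, and hence the more stages share a rank one term with that copy. This term pushes one eigenvalue upward whenever many of those stages come close together. A rank one term was used to open a single spectral gap, for the purpose of smoothing, in [A.3].

**Proposition 3.1:** Let $1\le t<S$, and suppose that

$$|d_i|\le\nu_i\ \text{ for } i=t,t+1,\qquad g_i\le3/2\ \text{ for } i\ge t+2.\tag{3.6}$$

Then there is a gap of width at least $1/(220L^2)$ between consecutive eigenvalues of $A(z)$ with the following properties.

a) Every eigenvalue above the gap exceeds $-S$.

b) The only blocks which can have eigenvalues above the gap are $A_{\{t\}}$, $A_{\{t+1\}}$ and the $A_J$ with $J\subset\{1,\dots,t-1\}$.

c) In each of $A_{\{t\}}$ and $A_{\{t+1\}}$, only the largest eigenvalue can lie above the gap. □

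The proof is in Appendix A. The essential point is that no condition is imposed on $z_1,\dots,z_{t-1}$.

### Hiding the coordinates

Let $\rho\ge1$ and let $O$ be a Haar distributed $n\times n$ orthogonal matrix. We introduce an auxiliary oracle which discloses $O$ on a fixed schedule. Number the queries by

$$q=K(t-1)/2+l,\qquad t=1,3,\dots,S-1,\qquad l=1,\dots,K,\tag{3.7}$$

so that $1\le q\le KS/2$. Let $b_{i,j}$ and $\Lambda_i$ be the copies of $b_j$ and Λ in $Z_i$, with $\Lambda_i$ extended by zero. In reply to $x_q\in B$, the auxiliary oracle returns $z(q)=\rho Ox_q$ and the restriction of $O^T$ to

$$Y_q=Z_1+\dots+Z_{t-1}+\operatorname{span}\{b_{i,1},\dots,b_{i,l},\ \Lambda_iz(q)\mid i=t,t+1\}.\tag{3.8}$$

**Lemma 3.1:** Given $K,S,\rho$ and $\tau>0$, there exist $m_0$ and $n$ such that, for every algorithm using the auxiliary oracle, the following holds with probability at least 9/10 for all $q\le KS/2$ simultaneously:

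$$|\langle b_{i,K},z(q)\rangle|\le\tau\ \text{ for } i=t,t+1,\qquad \|z_i(q)\|\le\tau\ \text{ for } i\ge t+2.\tag{3.9}$$

□

The proof, in Appendix B, uses the reduction of adaptive queries to Krylov subspaces due to Chewi et al. [C.2], see also [D.1]. A fixed disclosure schedule for several quadratic stages appears in [Z.1].

Our design problems have a single frequency, with

$$G(x)=\frac23I+\frac1{15\rho}A(\rho Ox).\tag{3.10}$$

Suppose that $\|A(z)\|\le5\rho$ for $\|z\|\le\rho$. Then $G(x)$ is symmetric with spectrum in $[1/3,1]$ on $B$, so Assumption 2.1 holds. Moreover, eigenvalues $\lambda\ge\lambda'$ of $A$, taken at the same or at different points, give eigenvalues $y,y'$ of $Q$ with

$$y-y'\ge\frac{2(\lambda-\lambda')}{45\rho}.\tag{3.11}$$

**Proposition 3.2:** Suppose that

$$135\,K\sqrt S\,\varepsilon\le1,\qquad 30000\,L^2KS^{3/2}\delta\le1.\tag{3.12}$$

Then $N_1(\delta,\varepsilon)>KS/2$. If $K=1$, then $N_\infty(\delta,\varepsilon)>S/2$.

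**Proof:** Take $\rho=6KS^{3/2}$ and $\tau=1/(6\rho)$, and choose $m_0,n$ by Lemma 3.1. For $\|z\|\le\rho$,

$$\|A(z)\|\le(1+3\rho)+6S+S+S/2\le5\rho.$$

The point with $z_i=-\rho(SK)^{-1/2}\sum_l b_{i,l}$ for all $i$, and zero component in $Z'$, has norm ρ. At this point $g_i=1-6S\le-5S$, and therefore

$$\lambda_{\max}(A(z))\le-5S/2+\eta S\le-2S.\tag{3.13}$$

Now consider a query which satisfies (3.9). Since

$$\nu-\|w\|=\frac1{\nu+\|w\|}\ge\frac1{1+4\rho}\ge\tau,$$

(3.3) gives the first half of (3.6). The second half follows from $g_i\le1+3\tau$. By (3.11), the gap of Proposition 3.1 becomes a gap in the spectrum of $Q$ of width at least

$$\frac1{29700\,L^2KS^{3/2}}>\delta.$$

Hence the cluster lies above this gap. Part a) of the proposition, together with (3.11) and (3.13), gives

$$y^\kappa(x_q)-\hat\psi>\frac{2S}{45\rho}=\frac1{135K\sqrt S}\ge\varepsilon.\tag{3.14}$$

Next we show that the true reply to such a query can be computed from the auxiliary reply. The vector $z(q)$ determines $G(x_q)$ and Π. Since $G(x_q)$ commutes with Π, it suffices to find $\Pi\dot A(Oh)\Pi$ for all $h$, where $\dot A$ is the linear part of $A$.

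The projector Π is block diagonal, and it vanishes outside the blocks listed in Proposition 3.1 b). On a block with $J\subset\{1,\dots,t-1\}$, $\dot A(\zeta)$ depends only on $\zeta_1,\dots,\zeta_{t-1}$. On the block $A_{\{i\}}$, for $i=t,t+1$, part c) shows that $\Pi\dot A(\zeta)\Pi$ is either zero or $\langle\nabla g(z_i),\zeta_i\rangle\,u(z_i)u(z_i)^T$. By (3.2) and (3.8), $\Pi\dot A(\zeta)\Pi$ therefore depends only on the projection of ζ onto $Y_q$. The projection of $Oh$ onto $Y_q$ is known, because $\langle v,Oh\rangle=\langle O^Tv,h\rangle$. This gives the data of order 1.

If $K=1$, the listed blocks themselves depend only on the projection of $z$ onto $Y_q$. They are thus known as functions of $x$, and they determine $W$. Near $x_q$, by continuity, the κ largest eigenvalues still belong to these blocks. Hence the data of order ∞ can be computed too.

Given an algorithm for the true oracle, run it on the auxiliary oracle, converting the replies as above. If (3.9) ever fails, query the origin from then on. By Lemma 3.1, with probability at least 9/10 there is no failure. In that event the first $KS/2$ queries agree with those of the true run, and all satisfy (3.14). Consequently there is a fixed $O$ for which the probability of success is at most 1/10. □

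When ε is at most of the order of δ, a single stage suffices. In this range the argument is essentially the classical one for quadratic problems [N.2].

**Proposition 3.3:** If $\delta\le1/12$, $90K\varepsilon<1$ and $2160K^2\delta\varepsilon<1$, then $N_1(\delta,\varepsilon)>K$.

**Proof:** Let $\rho=\min\{2K,1/(12\delta)\}\ge1$ and $\alpha=\rho/(2K)$. Use (3.10) with $A(z)=M(z_1)$, and Lemma 3.1 with $S=2$ and $\tau=\alpha^2/2$. By (3.2), $\|A(z)\|\le5\rho$ for $\|z\|\le\rho$.

The largest eigenvalue of $A$ exceeds all others by at least 2, and $4/(45\rho)>\delta$. So the cluster always consists of one eigenvalue, and replies can be converted as before.

At $z_1=-\rho K^{-1/2}\sum_l b_{1,l}$ we have $g=1-2\alpha^2$. At a query satisfying (3.9), (3.3) gives

$$g\ge\nu-\alpha\|w\|-\tau\ge\sqrt{1-\alpha^2}-\tau\ge1-\tfrac32\alpha^2.$$

By (3.11), the error at such a query is at least

$$\frac{\alpha^2}{45\rho}=\frac{\rho}{180K^2}=\min\Big\{\frac1{90K},\frac1{2160K^2\delta}\Big\}>\varepsilon.$$

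We conclude as in Proposition 3.2. □

These propositions yield the principal theorem.

**Theorem 3.1:** There is an absolute constant $c>0$ such that, for $0<\delta\le1/12$ and $0<\varepsilon\le1/2$,

$$N_1(\delta,\varepsilon)\ge c\min\Big\{\frac1{\varepsilon^2},\ \frac1{\sqrt{\delta\varepsilon}\,\log(2+\varepsilon/\delta)}\Big\},\tag{3.15}$$

$$N_\infty(\delta,\varepsilon)\ge c\min\Big\{\frac1{\varepsilon^2},\ \frac1{\delta^{2/3}\log^{4/3}(1/\delta)}\Big\}.\tag{3.16}$$

Both bounds hold already for one frequency and for matrices $G(x)$ which are real, symmetric and positive definite on $B$.

**Proof:** Put $a=1/(135\varepsilon)$ and $\bar L=\log_2(2+\varepsilon/\delta)$. Choose an absolute constant $C_1$ such that $\varepsilon>C_1\delta$ implies $\varepsilon/(300\delta\bar L^2)\ge2$.

a) Suppose that $\varepsilon\le C_1\delta$. Fix $c'>0$ with $2160c'^2<1$ and $90c'\sqrt{C_1}<1$, and let $K=\lfloor c'(\delta\varepsilon)^{-1/2}\rfloor$. Proposition 3.3 gives $N_1\ge K+1$, and this is trivially true if $K=0$. Hence (3.15) holds.

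b) Suppose that $\varepsilon>C_1\delta$. If $a^2<2$, then (3.15) follows from $N_1\ge1$. Otherwise let $S$ be the largest power of 2 not exceeding

$$\bar S=\min\{a^2,\ \varepsilon/(300\delta\bar L^2)\},$$

and let $K=\lfloor a/\sqrt S\rfloor\ge1$. Then $1\le L\le\bar L$, $K\sqrt S\le a$, and

$$L^2KS^{3/2}\delta\le\bar L^2a\bar S\delta\le1/40500.$$

Thus (3.12) holds, and $N_1>KS/2\ge a\sqrt S/4\ge a\sqrt{\bar S}/6$. This is (3.15).

c) For (3.16), take $K=1$ and let $S$ be the largest power of 2 not exceeding

$$\min\{a^2,\ (30000\,\delta\log_2^2(1/\delta))^{-2/3}\}.$$

If this minimum is less than 2, the claim follows from $N_\infty\ge1$. Otherwise $1\le L\le\log_2(1/\delta)$, so (3.12) holds and Proposition 3.2 applies. □

**Remark 3.1:** The same examples keep the directions of [P.1] from becoming small. In both propositions the whole cluster lies above $\hat\psi+\varepsilon$ at each query satisfying (3.9). For a unit vector $a$ in the range of Π, with associated vector $v$ in (2.4), equation (2.2) gives
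$$\hat\psi\ge a^*Q(\hat x)a\ge a^*Q(x)a+\langle v,\hat x-x\rangle.$$
Hence $\langle v,x-\hat x\rangle>\varepsilon$ throughout $\nabla^\delta(x)$, and every element of this set has norm greater than $\varepsilon/2$.

**Remark 3.2:** Bound (3.15) survives if each reply also includes the compression of $\dot G$ to the span of all cluster subspaces encountered so far, as in subspace methods [K.1]. Indeed, for the linear part $\dot M$ of $M$, the functional $\zeta\mapsto u(z)^T\dot M(\zeta)u(z')$ is represented by a vector in $\operatorname{span}\{b_1,\Lambda z,\Lambda z'\}$. So the enlarged reply is determined by the auxiliary replies received so far.

## 4. Algorithms which nearly attain the bounds

Put $r=\delta/16$. For $x\in B$ and $\gamma\ge0$, define

$$F_x^\gamma(h)=\sup\{a^*(Q+H+\gamma W(h))a\mid \omega\text{ active at }x,\ \Pi a=a,\ \|a\|=1\},\tag{4.1}$$

with all matrices evaluated at $(x,\omega)$. This function is finite and convex in $h$. It is determined by data of order 1 when $\gamma=0$, and by data of order 2 in general.

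**Proposition 4.1:** Suppose that Assumption 2.1 holds, $\delta\le1$, and $x,x+h\in B$. Then

$$F_x^0(h)\le\psi(x+h)\le F_x^0(h)+64\|h\|^2/\delta.\tag{4.2}$$

If also $\|h\|\le r$, then

$$F_x^{1/2}(h)\le\psi(x+h)\le F_x^2(h).\tag{4.3}$$

□

The proof is in Appendix C. Estimates of type (4.2) are known in eigenvalue optimization, see [D.2], and the term $HRH$ underlies the second order methods of [O.2, O.1, H.1]. What matters in (4.3) is that it has no additive remainder, whatever the multiplicities inside the cluster. It takes the place of the Hessian stability used for smooth functions in [K.2, C.1].

**Lemma 4.1:** Let $C\subset B$ be compact and convex, with diameter at most $D$, where $D\ge r$. Let $\Phi=\psi+\chi$, with χ a known continuous convex function. Given $x\in C$, let $h'$ minimize $F_x^2(h)+\chi(x+h)$ subject to $\|h\|\le r$ and $x+h\in C$. Then

$$\Phi(x+h')-\min_C\Phi\le\Big(1-\frac r{4D}\Big)\Big(\Phi(x)-\min_C\Phi\Big).$$

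**Proof:** Let $\bar x$ minimize Φ on $C$, and put $h=(r/D)(\bar x-x)$. Since $H$ is linear and $W$ is quadratic in $h$,
$$F_x^2(h/4)\le\tfrac34\psi(x)+\tfrac14F_x^{1/2}(h).$$
Using both halves of (4.3), we get

$$\Phi(x+h')\le F_x^2(h/4)+\chi(x+h/4)\le\tfrac34\Phi(x)+\tfrac14\Phi(x+h).$$

Convexity of Φ on the segment $[x,\bar x]$ completes the proof. □

One accelerated scheme, of the type found in [A.4, D.3], serves for both orders. The exponent 2/3 for accelerating steps of bounded length is due to [C.1]. We give a direct argument, since our cost is nondifferentiable and constrained.

**Algorithm 4.1**

*Data:* $\Delta\in(0,1]$ and $x_0\in B$ with $\psi(x_0)-\hat\psi\le\Delta$.

*Parameters:* $\theta=\sqrt{\delta\Delta}/16$ for order 1, and $\theta=r^{2/3}$ for order 2; $T=\lceil8/\theta\rceil$; $\tau=\Delta/(5T)$.

*Step 0:* Set $v_0=x_0$ and $k=0$.

*Step 1:* Set $c_k=(1-\theta)x_k+\theta v_k$.

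*Step 2 (order 1):* Query $c_k$. Let $v_{k+1}$ minimize $F^0_{c_k}(\theta(v-v_k))+\frac\Delta2\|v-v_k\|^2$ over $v\in B$.

*Step 2 (order 2):* Find $v_{k+1}\in B$ within distance τ of the minimizer over $B$ of
$$\phi_k(v)=\psi((1-\theta)x_k+\theta v)+\tfrac\Delta2\|v-v_k\|^2.$$

*Step 3:* Set $x_{k+1}=(1-\theta)x_k+\theta v_{k+1}$ and increase $k$ by 1. If $k<T$, go to Step 1. Otherwise return the average of $x_0,\dots,x_{T-1}$. □

**Theorem 4.1:** There is an absolute constant $C_0$ such that, for $0<\delta\le1/12$ and $0<\varepsilon\le1/2$,

$$N_1(\delta,\varepsilon)\le C_0\min\{\varepsilon^{-2},(\delta\varepsilon)^{-1/2}\},$$

$$N_2(\delta,\varepsilon)\le C_0\min\Big\{\varepsilon^{-2},\ \delta^{-2/3}\log\frac1\varepsilon\,\log\frac1{\delta\varepsilon}\Big\}.$$

These bounds are achieved by deterministic algorithms.

**Proof:** Each reply contains a subgradient of ψ of norm at most 2. The projected subgradient method [N.1] therefore gives the bound $O(\varepsilon^{-2})$.

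For Algorithm 4.1, write $e_k=\psi(x_k)-\hat\psi$ and $s_k=\|v_{k+1}-v_k\|$. We claim that

$$e_{k+1}+\frac\Delta4s_k^2+\frac\Delta2\|\hat x-v_{k+1}\|^2\le(1-\theta)e_k+\frac\Delta2\|\hat x-v_k\|^2+\frac\Delta T.\tag{4.4}$$

For order 1, the function minimized in Step 2 is Δ-strongly convex. Comparing $v_{k+1}$ with $\hat x$, and using the first half of (4.2) and the convexity of ψ, we get

$$F^0_{c_k}(\theta(v_{k+1}-v_k))+\frac\Delta2s_k^2+\frac\Delta2\|\hat x-v_{k+1}\|^2\le(1-\theta)\psi(x_k)+\theta\hat\psi+\frac\Delta2\|\hat x-v_k\|^2.$$

Since $64\theta^2/\delta=\Delta/4$, the second half of (4.2) yields (4.4).

For order 2, the same comparison shows that the exact minimizer of $\phi_k$ satisfies (4.4) without the term $\Delta/T$. As a function of $v_{k+1}\in B$, the left side of (4.4) has Lipschitz constant at most $2\theta+3\Delta\le5$. An error τ is thus covered by that term.

Summing (4.4), we obtain

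$$\theta\sum_{k<T}e_k+\frac\Delta4\sum_{k<T}s_k^2\le4\Delta.\tag{4.5}$$

By convexity, the returned point has error at most $4\Delta/(\theta T)\le\Delta/2$. Starting from the origin, we apply the algorithm with $\Delta=1,\frac12,\frac14,\dots$, for as long as $\Delta>\varepsilon$, and then query the final point. For order 1, the costs $O((\delta\Delta)^{-1/2})$ sum to $O((\delta\varepsilon)^{-1/2})$.

It remains to implement Step 2 for order 2. Let $\bar v$ be the minimizer sought. Put $\varrho_0=r/\theta=r^{1/3}$, and note that $\tau\le\theta/40\le\varrho_0/4$. For $\varrho=\varrho_0,2\varrho_0,4\varrho_0,\dots$, minimize $\phi_k$ on $\{v\in B\mid\|v-v_k\|\le\varrho\}$, starting at $v_k$. To do so, apply Lemma 4.1 in the variable $(1-\theta)x_k+\theta v$, with $D=2\theta\varrho$. The initial error is at most 1. By strong convexity,

$$\Big\lceil\frac{8\theta\varrho}{r}\ln\frac2{\Delta\tau^2}\Big\rceil$$

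queries produce a point $v$ within τ of the restricted minimizer.

Accept $v$ as $v_{k+1}$ if $\|v-v_k\|\le\varrho/2$. In that case the restricted minimizer is within $3\varrho/4$ of $v_k$, so by convexity it equals $\bar v$. Acceptance is certain once $\varrho\ge4\|\bar v-v_k\|$. The last radius used is therefore at most
$$\max\{\varrho_0,\,8(s_k+\tau)\}\le2\varrho_0+8s_k,$$
and Step 2 costs $O\big((1+\theta s_k/r)\log(1/(\delta\Delta))\big)$ queries.

By (4.5), $\sum_k s_k\le4\sqrt T$. Hence

$$\sum_{k<T}(1+\theta s_k/r)=O(\theta^{-1}+\theta^{1/2}/r)=O(r^{-2/3}).$$

There are $O(\log(1/\varepsilon))$ values of Δ, and the result follows. □

## 5. Conclusion

For affine design problems of unrestricted dimension on a ball, the information used by Polak and Wardi is worth as much as a Lipschitz constant $1/\delta$ for the gradient, up to one logarithmic factor. Neither randomization, nor memory of earlier clusters, nor deliberate filling of the gaps extracts more from it. Second order data reduce the dependence on accuracy, for fixed δ, from a power to a polylogarithm. The remaining factor $\delta^{-2/3}$ persists, up to logarithms, for derivatives of every order.

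The bounds on $N_1$ agree up to constants when $\varepsilon=O(\delta)$, and also when $\delta=O(\varepsilon^3/\log^2(1/\varepsilon))$. Between these ranges we have not decided whether the factor $\log(2+\varepsilon/\delta)$ in (3.15) can be removed. The lower bounds need large $n$ and $m$. The upper bounds count queries rather than arithmetic, and they are not asserted for nonlinear parametrizations or for lower singular value constraints.

## Appendix A: Proof of Proposition 3.1

The argument is divided into five facts. Let $\lambda=\lambda_{\max}(A(z))$ and $p_{i,k}=\ell_k(g_i)-i$. Thus $p_{i,k}$ is the largest eigenvalue of the copy of stage $i$ at level $k$, before coupling. The coupling term at level $k$ is positive semidefinite, with norm at most $\eta2^k$. Therefore

$$p_{i,k}\le\lambda\ \text{ for all } i,k,\qquad \lambda_{\max}(A_J)\le\max_{i\in J}p_{i,k}+\eta2^k\ \text{ for $J$ of level } k.\tag{A.1}$$

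In particular $g_i\le\lambda+i$. Define

$$s=\lambda+t,\qquad f=1+s/2.$$

By (3.6), $s\ge g_t=d_t+\nu_t\ge0$, so $f\ge1$. Call a number *high* if it exceeds $\lambda-\eta f$. Since $\eta\le1/2$,

$$\lambda-\eta f\ge-t-1/2>-S.\tag{A.2}$$

**Fact 1:** For $i\ge t+2$, the block $A_{\{i\}}$ has no high eigenvalue. For $i=t,t+1$, only its largest eigenvalue can be high.

**Proof:** For $i\ge t+2$,
$$p_{i,0}\le-t-1/2=\lambda-s-1/2\le\lambda-\eta f.$$
For $i=t,t+1$, (3.6) gives $2d_i\le g_i\le\lambda+i$. Every eigenvalue but the largest is thus at most
$$d_i-1-i\le\lambda-(\lambda+i)/2-1\le\lambda-f.\qquad\square$$

**Fact 2:** If $J$ has level $k\ge1$ and $\max J\ge t$, then $A_J$ has no high eigenvalue.

**Proof:** Let $i\in J$, so that $i>t-2^k$. We show that

$$p_{i,k}\le\lambda-\eta(s/2+2^{k+1}).\tag{A.3}$$

If $g_i\ge s/2-4\cdot2^k$, this follows from $p_{i,k}=p_{i,k-1}-\eta(g_i+6\cdot2^k)$ and $p_{i,k-1}\le\lambda$. Otherwise, since $\ell_k$ has slope in $[1/2,1]$ and $\beta_k\ge0$,

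$$p_{i,k}\le s/2-2\cdot2^k-i\le\lambda-s/2-2^k,$$

which implies (A.3) because $\eta\le1/2$. Now (A.1) gives
$$\lambda_{\max}(A_J)\le\lambda-\eta(s/2+2^k)\le\lambda-\eta f.\qquad\square$$

In particular, the single block of level $L$ has no high eigenvalue.

**Fact 3:** For $0\le k<L$, at most $3f/2^k+14$ blocks of level $k$ have a high eigenvalue.

**Proof:** If $A_J$ is such a block, then by (A.1) some $i\in J$ has $p_{i,k}>\lambda-\eta(f+2^k)$. On the other hand,

$$p_{i,k}-\eta(g_i+12\cdot2^k)=p_{i,k+1}\le\lambda.$$

Hence $g_i>-f-13\cdot2^k$. Since $g_i\le\lambda+i=2f-2-t+i$, it follows that
$$i>t-3f+2-13\cdot2^k.$$
Every element of $J$ thus exceeds $t-3f+3-14\cdot2^k$. By Facts 1 and 2, none exceeds $t+1$. This range contains at most $3f+14\cdot2^k$ integers, and the intervals of level $k$ are disjoint. □

**Fact 4:** A block $A_J$ of level $k$ has at most $\min\{4\cdot2^k,7f\}$ distinct high eigenvalues.

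**Proof:** Let $j\le2^k$ be the number of $i\in J$ for which $p_{i,k}$ is high. We first show that $j\le2f$. This is clear if $k=0$ or $j=0$. Otherwise, form the unit vector $v$ whose component is $u(z_i)/\sqrt j$ in each of these $j$ summands and zero elsewhere. Then $\langle e_J,v\rangle^2\ge j/2$, and so

$$\lambda\ge v^TA_Jv>\lambda-\eta f+\eta j/2.$$

This proves $j\le2f$.

The space on which $M(z_i)$ acts splits into two invariant subspaces. The first is spanned by $(1,0)$ and $(0,w(z_i))$. The second is its orthogonal complement, on which $M(z_i)=(d_i-1)I$. The vector $e_J$ lies in the sum of the subspaces of the first kind.

On that sum the uncoupled matrix has at most $2j$ high eigenvalues, counted with multiplicity. By interlacing, the rank one term adds at most one more. The subspaces of the second kind contribute at most $j$ distinct high values. The total is at most $3j+1\le\min\{4\cdot2^k,7f\}$. □

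**Fact 5:** $A(z)$ has at most $110fL$ distinct high eigenvalues.

**Proof:** By Facts 3 and 4, each level $k<L$ contributes at most

$$(3f/2^k)(4\cdot2^k)+14\cdot7f=110f,$$

and level $L$ contributes none. □

We can now finish the proof. Let $\lambda=\mu_1>\dots>\mu_N$ be the distinct high eigenvalues. Because of the block of level $L$, there is a next eigenvalue $\mu_{N+1}\le\lambda-\eta f$. Hence, for some $j\le N$,

$$\mu_j-\mu_{j+1}\ge\frac{\eta f}{110fL}=\frac1{220L^2}.$$

All eigenvalues above this gap are high. Assertion a) follows from (A.2), and b) and c) follow from Facts 1 and 2. □

## Appendix B: Proof of Lemma 3.1

Fix the seed of the algorithm and put $N=KS/2$. Let $\mathcal H_q$ be the span of $z(1),\dots,z(q)$ and $Y_1,\dots,Y_q$, with $\mathcal H_0=\{0\}$. We take $n>SKm_0+N$, so that these subspaces are proper.

The first $q$ replies determine $O^T$ on $\mathcal H_q$. Given these replies, $O$ is uniformly distributed among the orthogonal matrices consistent with that restriction. To see this, disclose the data one vector at a time. Each disclosure is the value of $O$ or $O^T$ at a vector determined by earlier disclosures. By invariance of Haar measure, conditioning on one such value leaves a uniformly distributed isometry between the remaining orthogonal complements.

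Split $x_q$ into its component in $O^T\mathcal H_{q-1}$ and an orthogonal remainder. If the remainder is nonzero, the direction of its image under $O$ is conditionally uniform in $\mathcal H_{q-1}^\perp$. Multiply this direction by an independent chi variable with $\dim\mathcal H_{q-1}^\perp$ degrees of freedom, and add an independent standard Gaussian vector in $\mathcal H_{q-1}$. Call the result $\xi_q$. If the remainder is zero, let $\xi_q$ be a fresh standard Gaussian vector.

The added randomness discloses nothing further about $O$. Given the past, $\xi_q$ is standard Gaussian in $\mathbb R^n$. Thus $\xi_1,\dots,\xi_N$ are independent standard Gaussian vectors, and

$$z(q)\in\mathcal H_{q-1}+\mathbb R\xi_q.\tag{B.1}$$

Let $E_{i,1},\dots,E_{i,K}$ be the orthogonal projectors onto the eigenspaces of Λ in $Z_i$. For $q$ as in (3.7) and $i=t,t+1$, put

$$V_{q,i}=\operatorname{span}\{E_{i,j}\xi_s\mid j\le K,\ s\le N\}+\operatorname{span}\{b_{i,j}\mid j<l\}\subset Z_i.$$

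Let $\xi_s'$ be the component of $\xi_s$ orthogonal to $Z_1\oplus\dots\oplus Z_{t+1}$. Define the orthogonal sum

$$V_q=Z_1\oplus\dots\oplus Z_{t-1}\oplus V_{q,t}\oplus V_{q,t+1}\oplus\operatorname{span}\{\xi'_1,\dots,\xi'_N\}.\tag{B.2}$$

The spaces $V_q$ increase with $q$, and each contains all the $\xi_s$.

We claim that $\mathcal H_{q-1}\subset V_q$, and hence $z(q)\in V_q$ by (B.1). The claim holds for $q=1$. Suppose that it holds for some $q<N$. It then suffices to check that $Y_q\subset V_{q+1}$. If $l<K$, this follows from $\Lambda_iV_{q,i}\subset V_{q+1,i}$. If $l=K$, it follows from $Y_q\subset Z_1\oplus\dots\oplus Z_{t+1}$.

As $m_0\to\infty$, the Gram matrix of the $K+KN$ vectors $b_{i,j}$ and $m_0^{-1/2}E_{i,j}\xi_s$ tends to the identity in probability. Since $b_{i,K}$ is not among the generators of $V_{q,i}$, its projection onto $V_{q,i}$ tends to zero in probability. The law of these vectors does not depend on $n$. Fix $m_0$ so that, with probability at least 19/20, all these projections have norm at most $\tau/\rho$.

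Now let $n\to\infty$. For each $t$, the Gram matrix of the vectors $n^{-1/2}\xi'_s$ tends to the identity in probability, while their components in $Z_{t+2},\dots,Z_S$ tend to zero. Fix $n$ so that, with probability at least 19/20, for every $t$, each unit vector in their span has norm at most $\tau/\rho$ in each of these components.

These choices do not depend on the algorithm. On the intersection of the two events, (3.9) follows from (B.2), $z(q)\in V_q$ and $\|z(q)\|\le\rho$. □

## Appendix C: Proof of Proposition 4.1

Suppose first that $\|h\|\le r$. By (2.2), every eigenvalue changes by at most $3\|h\|<\delta/2$. Hence any frequency attaining $\psi(x+h)$ is active at $x$.

Fix an active frequency. Put $y=y^1(x)$, $y_+=y^1(x+h)$ and $D=yI-Q(x)$. On $\ker\Pi$ we have $D\succeq\delta I$. For $a$ in the range of Π and $b\in\ker\Pi$, define

$$\begin{aligned}q(a,b)&=(a+b)^*(Q(x+h)-y_+I)(a+b)\\&=a^*(Q+H-y_+I)a+2\operatorname{Re}b^*Ha-b^*Db+b^*(H+(y-y_+)I)b+\|\dot G(h)(a+b)\|^2.\end{aligned}$$

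We use the estimates

$$\tfrac12a^*H_2a-\|h\|^2\|b\|^2\le\|\dot G(h)(a+b)\|^2\le2a^*H_2a+2\|h\|^2\|b\|^2,$$

$$(\|H\|+|y-y_+|+2\|h\|^2)\|b\|^2\le7\|h\|\|b\|^2\le\tfrac12b^*Db.$$

They give

$$q(a,b)\ge a^*(Q+H+\tfrac12H_2-y_+I)a+2\operatorname{Re}b^*Ha-\tfrac32b^*Db,\tag{C.1}$$

$$q(a,b)\le a^*(Q+H+2H_2-y_+I)a+2\operatorname{Re}b^*Ha-\tfrac12b^*Db.\tag{C.2}$$

In (C.1) take $\|a\|=1$ and $b=\frac23RHa$. The last two terms then sum to $\frac23a^*HRHa$. Since $q\le0$, we obtain $a^*(Q+H+\frac12W)a\le y_+$. This proves the first half of (4.3).

In (C.2) let $a+b$ be an eigenvector of $Q(x+h)$ for $y_+$, so that $q=0$. Then $a\ne0$, for otherwise the right side would be negative. The last two terms sum to at most $2a^*HRHa$. Hence $y_+\|a\|^2\le a^*(Q+H+2W)a$. Applied at a frequency attaining $\psi(x+h)$, this proves the second half of (4.3).

The first half of (4.2) holds for all $h$, because $H_2\succeq0$. For $\|h\|\le r$, the second half follows from (4.3) and $\|W(h)\|\le5\|h\|^2/\delta$. For $\|h\|>r$, we have $\psi(x+h)\le\psi(x)+2\|h\|$ and $F_x^0(h)\ge\psi(x)-2\|h\|$. The difference is then at most $4\|h\|\le64\|h\|^2/\delta$. □
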